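\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,boxedminipage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\cB{{\cal B}}
\def\cH{{\cal H}}
\def\cK{{\cal K}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\bf On Adjoint Reproducing Kernel Banach Spaces: A Cantor--Bernstein Theorem and the Classification of Sobolev Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two reproducing kernel Banach spaces (RKBSs) form a pair if one continuous bilinear form and one kernel reproduce the point evaluations of both. We ask which prescribed spaces form a pair when the form and the kernel are free. We prove a theorem of Cantor--Bernstein type: under two approximation hypotheses, spaces that reproduce each other by unrelated kernels form a pair. We then determine all pairs among the Bessel potential spaces $H^{s,p}(\bR^d)$ and the Besov spaces $B^s_{p,p}(\bR^d)$ with $1\le p\le\infty$ and $s>d/p$, critical cases included. Such a space is its own adjoint exactly when $s>d/2$, and the kernel can then be chosen positive definite. The bilinear form can be chosen positive definite exactly when $s>d(1-1/p)$.
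\end{abstract}

\section{Introduction}

This paper asks when two given Banach spaces of functions are adjoint to each other as reproducing kernel Banach spaces (RKBSs). A reproducing kernel Hilbert space (RKHS) contains its own kernel sections and is paired with itself by its inner product. A Banach space has no such pairing in general, and the kernel sections are placed in a second space.

Lin, Zhang and Zhang \cite{LZZ} formulated this at two levels. At the first, a continuous bilinear form on $\cB_1\times\cB_2$ represents every point evaluation on $\cB_1$ by an element of $\cB_2$. At the second, the same form also represents every point evaluation on $\cB_2$ by an element of $\cB_1$, and the spaces are called a pair of RKBSs. The first level is a factorization property, to which the usual tools of Banach space theory apply. The second imposes conditions on the range of an operator and on the range of its adjoint at once. It is natural to ask whether the first level, assumed in both directions, implies the second. It is also natural to ask which spaces share with RKHSs the property of being their own adjoint.

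Earlier work obtains pairs from a kernel or from feature maps chosen in advance. Dual pairs with a kernel appear in Canu, Mary and Rakotomamonjy \cite{CMR}. Reflexive RKBSs were introduced in 2009 \cite{ZXZ}, and further constructions followed in \cite{FHY,GSP,SZH,XY}. In 2026, Heeringa \cite{Heeringa} determined the pairs of Bessel potential spaces that have a given Mat\'ern kernel. By his theorem, RKBSs $H^{s_1,p_1}(\bR^d)$ and $H^{s_2,p_2}(\bR^d)$ are paired by some Mat\'ern kernel exactly when $1/p_1+1/p_2\ge1$. In particular, these kernels pair a space with itself only for $p\le2$.

Results that allow an arbitrary kernel concern the first level. Steinwart \cite{Steinwart} showed that no RKHS contains $C([0,1])$. Sch\"olpple and Steinwart \cite{SS} determined, up to limiting cases, which Sobolev and Besov spaces on bounded domains lie in an RKHS with bounded kernel. Lu, Lin and Du \cite{LLD} related embeddings into $L^p$-type RKBSs to metric entropy.

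To our knowledge, the existence of a two-sided kernel for two prescribed spaces has not been studied without fixing the kernel. Write $A^{s,p}(\bR^d)$ for either $H^{s,p}(\bR^d)$ or $B^s_{p,p}(\bR^d)$, where $1\le p\le\infty$ and $s>d/p$. We have three main results.
\begin{description}
\item[(i)] Two RKBSs that reproduce each other form a pair, provided that the kernels are approximable and the spaces are movable, in the sense of Section 2.
\item[(ii)] The spaces $A^{s_1,p_1}(\bR^{d_1})$ and $A^{s_2,p_2}(\bR^{d_2})$ form a pair if and only if
\begin{equation}\label{main}
\frac{s_1}{d_1}>\min\Big\{\frac12,1-\frac1{p_2}\Big\}\quad\mbox{and}\quad
\frac{s_2}{d_2}>\min\Big\{\frac12,1-\frac1{p_1}\Big\}.
\end{equation}
\item[(iii)] The space $A^{s,p}(\bR^d)$ is its own adjoint with a positive definite kernel if and only if $s>d/2$. It is its own adjoint with respect to an inner product if and only if $s>d(1-1/p)$.
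\end{description}

Section 2 proves (i). Section 3 gives a criterion for one-sided kernels in terms of cotype, deduces (ii), and identifies the spaces that reproduce $C([0,1])$. Section 4 proves (iii).

\section{A Cantor--Bernstein theorem for RKBSs}

We begin with the definitions. We then show how to enlarge a finite biorthogonal system that almost reproduces both spaces, and we obtain the theorem by passing to the limit. Scalars are real. Our classification of pairs carries over to complex spaces, since forms can be complexified and the obstructions are unchanged.

\subsection{Definitions}

An RKBS on a set $\Omega$ is a Banach space of functions on $\Omega$ with continuous point evaluations. Throughout, $\cB_1$ and $\cB_2$ are infinite-dimensional RKBSs on $\Omega_1$ and $\Omega_2$. A {\it form} is a continuous bilinear form on $\cB_1\times\cB_2$. We write $\cB_1\otimes\cB_2$ for the span of the functions $(f\otimes g)(x,y):=f(x)g(y)$.

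\begin{definition}\label{defpair} ({\bf Pairs of RKBSs} \cite{LZZ}) We say that $\cB_2$ reproduces $\cB_1$ if there are a form $b$ and a function $K$ on $\Omega_1\times\Omega_2$ with
\begin{equation}\label{rep1}
K(x,\cdot)\in\cB_2,\quad f(x)=b(f,K(x,\cdot)),\qquad x\in\Omega_1,\ f\in\cB_1.
\end{equation}
The spaces form a pair, or are adjoint, if $b$ and $K$ can be chosen so that also
\begin{equation}\label{rep2}
K(\cdot,y)\in\cB_1,\quad g(y)=b(K(\cdot,y),g),\qquad y\in\Omega_2,\ g\in\cB_2.
\end{equation}
\end{definition}

Our theorem has one hypothesis on the kernels and one on the spaces.

\begin{definition} ({\bf Approximable Kernels}) The kernel in (\ref{rep1}) is approximable if there are $w:\Omega_1\to(0,\infty)$ and $K_n\in\cB_1\otimes\cB_2$ such that $wf$ is bounded for each $f\in\cB_1$ and
$$
\sup_{x\in\Omega_1}w(x)\|K(x,\cdot)-K_n(x,\cdot)\|_{\cB_2}\to0.
$$
\end{definition}

For instance, let $\Omega_1$ be compact Hausdorff and let $\cB_1$ be dense in $C(\Omega_1)$. A partition of unity shows that $K$ is approximable whenever $x\mapsto K(x,\cdot)$ is norm continuous.

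\begin{definition}\label{defmov} ({\bf Movable Spaces}) A Banach space $\cB$ is movable, with constant $\lambda\ge1$, if the following holds. For all finite-dimensional subspaces $E,G$ and every closed subspace $M$ of finite codimension, there are a linear map $U:E\to M$ and a finite rank operator $V:\cB\to\cB$ with
$$
VU={\rm id}_E,\quad V|_G=0,\quad \|U\|\le1,\quad\|V\|\le\lambda.
$$
\end{definition}

Movability is invariant under isomorphisms and is easy to check for classical spaces.

\begin{lemma}\label{movable} Let $\cB$ have the bounded approximation property. Suppose that there are bounded sequences of operators $A_n,B_n$ on $\cB$ with $B_nA_m=\delta_{nm}I$. Then $\cB$ is movable.
\end{lemma}
\begin{proof} Let $E,G,M$ be given. There is a finite rank operator $R$ with $R|_E={\rm id}_E$ whose norm is bounded independently of $E$. Choose a projection $\Pi_E$ onto $E$, and a finite rank projection $\Pi$ with $G\subseteq\Pi(\cB)$ and $\ker\Pi\subseteq M$.

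The sequences $\Pi A_n|_E$ and $RB_n\Pi$ are bounded and lie in finite-dimensional spaces. Hence we can choose $n\ne m$ so that, with
$$
A:=A_n-A_m,\qquad B:=\tfrac12R(B_n-B_m),
$$
the norms of $\Pi A|_E$ and $B\Pi$ are as small as we please. Make them less than $1$, and so small that $Z:=I-B\Pi A\Pi_E$ satisfies $\|Z-I\|\le1/2$. Put
$$
U:=(I-\Pi)A|_E,\qquad V:=Z^{-1}B(I-\Pi).
$$
Since $BA=R$, we have $B(I-\Pi)A|_E=Z|_E$, and thus $VU={\rm id}_E$. Also $U(E)\subseteq M$ and $V|_G=0$. The norms of $U$ and $V$ are bounded independently of $E,G,M$, so it remains to rescale them.
\end{proof}

The lemma applies to $\ell^p$ and $L^p(\bR^d)$ for $1\le p\le\infty$, each being an $\ell^p$-sum of countably many copies of itself. It also applies to separable Orlicz sequence spaces and to finite direct sums of these examples.

\subsection{Construction via biorthogonal systems}

In this subsection $\cB_1$ and $\cB_2$ are movable with constant $\lambda$, and each reproduces the other with a kernel that is approximable for the weight $w=1$. Put
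$$
|k|_1:=\sup_x\|k(x,\cdot)\|_{\cB_2},\qquad |k|_2:=\sup_y\|k(\cdot,y)\|_{\cB_1}.
$$
Let $\cK_i$ be the completion of $\cB_1\otimes\cB_2$ under $|\cdot|_i$. It is a space of functions on $\Omega_1\times\Omega_2$. We call a form {\it approximable} if it is a norm limit of finite rank forms.

Two observations will be used. First, if $a$ is approximable and $t>0$, then $\|a(f,\cdot)\|\le t\|f\|$ on a closed subspace of $\cB_1$ of finite codimension. Second, $\|f\|_\infty\le t\|f\|$ on such a subspace as well. Indeed, with $b,K$ as in (\ref{rep1}), we have $\|f\|_\infty\le\|b\|\,|K-K_n|_1\|f\|$ whenever $b(f,\cdot)$ annihilates the finite-dimensional span of the sections $K_n(x,\cdot)$. Every statement in this subsection has a mirror image in which the two spaces are exchanged.

\begin{lemma}\label{merge} Let $a_n$ be forms and let $k_n\in\cK_1$, with $\sum_n(\|a_n\|\,|k_n|_1)^{1/2}<\varepsilon$. There are an approximable form $a$ and $k\in\cK_1$ with $\|a\|<\lambda\varepsilon$, $|k|_1<\varepsilon$ and
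$$
a(f,k(x,\cdot))=\sum_na_n(f,k_n(x,\cdot)),\qquad f\in\cB_1,\ x\in\Omega_1.
$$
Moreover, $a(f,\cdot)=0$ whenever $a_n(f,\cdot)=0$ for all $n$.
\end{lemma}
\begin{proof} Expand each $k_n$ in a series of elements of $\cB_1\otimes\cB_2$, with the first term so close to $k_n$ and the others so small that the strict inequality is preserved. After reindexing, discarding zero terms and rescaling, we may assume that $\|a_n\|=|k_n|_1$ and that $k_n\in\cB_1\otimes E_n$ with $\dim E_n<\infty$.

Choose $U_n,V_n$ successively by Definition \ref{defmov}, with $E=E_n$, $G=\sum_{m<n}U_m(E_m)$ and $M=\bigcap_{m<n}\ker V_m$. Then $V_nU_m=0$ for $n\ne m$. Therefore
$$
a(f,g):=\sum_na_n(f,V_ng),\qquad k(x,\cdot):=\sum_nU_nk_n(x,\cdot)
$$
have the required properties.
\end{proof}

An {\it $\varepsilon$-system} consists of a finite rank form $b$ and functions $\phi_i\in\cB_1$, $\psi_i\in\cB_2$, $1\le i\le N$, with $b(\phi_i,\psi_j)=\delta_{ij}$, together with representations of the two errors
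\begin{align}
f(x)-\sum_{i\le N}b(f,\psi_i)\phi_i(x)&=a(f,k(x,\cdot)),& a(\phi_i,\cdot)&=0\quad(i\le N),\label{sys1}\\
g(y)-\sum_{i\le N}b(\phi_i,g)\psi_i(y)&=c(l(\cdot,y),g),& c(\cdot,\psi_i)&=0\quad(i\le N).\label{sys2}
\end{align}
Here $a,c$ are approximable forms, $k\in\cK_1$, $l\in\cK_2$, and $\|a\|,\|c\|,|k|_1,|l|_2$ are all less than $\varepsilon$. We allow $N=0$. The system is {\it symmetric} if $\cB_1=\cB_2$, $b$ is symmetric, $\phi_i=\psi_i$, $c(f,g)=a(g,f)$ and $l(x,y)=k(y,x)$.

To correct (\ref{sys1}) without disturbing (\ref{sys2}), we use functions in $\cB_2$ that are large in norm but uniformly small. The following construction does this on both sides at once.

\begin{center}
{\bf Enlargement of an $\varepsilon$-system}\\[1ex]
\begin{boxedminipage}{15cm}
Fix $\tau>0$. Choose an index set $J=\{N+1,\dots,N'\}$ and
$$
\tilde k=\sum_{j\in J}f_j\otimes v_j,\qquad\tilde l=\sum_{j\in J}u_j\otimes g_j
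$$
with $|\tilde k|_1,|\tilde l|_2<\varepsilon$ and $|k-\tilde k|_1,|l-\tilde l|_2<\tau$, where each of the families $(u_j)$, $(v_j)$ is linearly independent. The shorter sum is padded with terms having $f_j=0$ or $g_j=0$.

For $0<\eta<1$, apply Definition \ref{defmov} in $\cB_1$ to $E=\spn\{u_j\}$, to $G=\spn\{\phi_i,f_j:i\le N,\ j\in J\}$, and to a subspace $M$ on which
$$
b(f,\cdot)=0,\qquad\|a(f,\cdot)\|\le\eta^2\|f\|,\qquad\|f\|_\infty\le\eta^3\|f\|.
$$
Call the resulting maps $U_1,V_1$. Choose $U_2,V_2$ in $\cB_2$ in the mirror way, using $v_j,\psi_i,g_j$ and $c$. For $j\in J$ put
$$
\phi_j:=\eta f_j+\eta^{-1}U_1u_j,\qquad\psi_j:=\eta g_j+\eta^{-1}U_2v_j,
$$
and define
$$
\tilde b(f,g):=b(f,g)+a(f,V_2g)+c(V_1f,g).
$$
\end{boxedminipage}
\end{center}

\begin{lemma}\label{enlarge} Let $\varepsilon'>0$ and $\lambda\sqrt{\varepsilon\tau}<\varepsilon'$. For small $\eta$ there is a form $b'$ that makes $(\phi_i,\psi_i)_{i\le N'}$ an $\varepsilon'$-system, and
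\begin{equation}\label{increments}
\|b'-b\|\le3\lambda\varepsilon,\qquad\Big|\sum_{j\in J}\phi_j\otimes\psi_j\Big|_m\le2\varepsilon,\quad m=1,2.
\end{equation}
A symmetric system has a symmetric enlargement of this kind.
\end{lemma}
\begin{proof} The constants in $O(\cdot)$ are independent of $\eta$, and functionals and forms are estimated in norm. For $j\in J$ the construction gives
\begin{equation}\label{est1}
\|\phi_j\|=O(\eta^{-1}),\qquad\|\phi_j-\eta f_j\|_\infty=O(\eta^2),\qquad a(\phi_j,\cdot)=O(\eta).
\end{equation}
Thus $\sum_{j\in J}\phi_j(x)\psi_j=U_2\tilde k(x,\cdot)+O(\eta)$ in $\cB_2$, uniformly in $x$. With its mirror image, this proves the second bound in (\ref{increments}).

For $i\le N$ we have $V_2\psi_i=0$ and $c(\cdot,\psi_i)=0$. For $j\in J$ we have $b(\cdot,U_2v_j)=0$ and $c(\cdot,U_2v_j)=O(\eta^2)$. Hence
\begin{equation}\label{est2}
\tilde b(\cdot,\psi_i)=b(\cdot,\psi_i)\quad(i\le N),\qquad
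\tilde b(\cdot,\psi_j)=\eta^{-1}a(\cdot,v_j)+O(\eta)\quad(j\in J).
\end{equation}

We first restore biorthogonality. Put $\gamma_{ij}:=\delta_{ij}-\tilde b(\phi_i,\psi_j)$ for $i,j\le N'$. By (\ref{est1}), (\ref{est2}), the condition $a(\phi_i,\cdot)=0$ for $i\le N$, and their mirror images,
$$
\gamma_{ij}=\begin{cases}0&\mbox{if neither index is in }J,\\ O(\eta)&\mbox{if exactly one index is in }J,\\ O(1)&\mbox{if both indices are in }J.\end{cases}
$$
Fix functionals $u_j^*$ biorthogonal to $(u_j)$, independently of $\eta$. Define
$$
\phi_j^*:=\eta\,u_j^*\circ V_1\quad(j\in J),\qquad
\phi_i^*:=b(\cdot,\psi_i)-\sum_{j\in J}b(\phi_j,\psi_i)\phi_j^*\quad(i\le N).
$$
These functionals are biorthogonal to $\phi_1,\dots,\phi_{N'}$. Those indexed by $J$ are $O(\eta)$, and the others are $O(1)$. Define $\psi_i^*$ in the mirror way and let
$$
b'(f,g):=\tilde b(f,g)+\sum_{i,j\le N'}\gamma_{ij}\phi_i^*(f)\psi_j^*(g).
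$$
Then $b'$ has finite rank, $b'(\phi_i,\psi_j)=\delta_{ij}$, and $b'-\tilde b=O(\eta^2)$. As $\|\tilde b-b\|\le2\lambda\varepsilon$, the first bound in (\ref{increments}) follows.

We next represent the new error $Pf:=f-\sum_{i\le N'}b'(f,\psi_i)\phi_i$. By (\ref{est2}) and the estimate for $b'-\tilde b$,
$$
b'(\cdot,\psi_i)=b(\cdot,\psi_i)+\rho_i\quad(i\le N),\qquad b'(\cdot,\psi_j)=\eta^{-1}a(\cdot,v_j)+\rho_j\quad(j\in J),
$$
where every $\rho_i$ is $O(\eta)$. Substitution in (\ref{sys1}) gives
\begin{equation}\label{newerror}
(Pf)(x)=a(f,(k-\tilde k)(x,\cdot))-\sum_{j\in J}\eta^{-1}a(f,v_j)(\phi_j-\eta f_j)(x)-\sum_{i\le N'}\rho_i(f)\phi_i(x).
\end{equation}
By (\ref{est1}), the two sums consist of at most $2N'$ terms $\zeta(f)h(x)$ with $\zeta\in\cB_1^*$, $h\in\cB_1$ and $\|\zeta\|\,\|h\|_\infty=O(\eta)$.

Let $Rf:=f-\sum_{i\le N'}\phi_i^*(f)\phi_i$. Then $\|R\|=O(1)$ and $R\phi_i=0$ for $i\le N'$. Since $P\phi_i=0$, we have $PR=P$. We may therefore replace $f$ by $Rf$ on the right of (\ref{newerror}). The form
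$$
a(Rf,g)=a(f,g)-\sum_{j\in J}\phi_j^*(f)a(\phi_j,g)
$$
has norm at most $\|a\|+O(\eta^2)$, which is less than $\varepsilon$ for small $\eta$. Fix unit vectors $g_0\in\cB_2$ and $g_0^*\in\cB_2^*$ with $g_0^*(g_0)=1$. Each term $\zeta(Rf)h(x)$ is produced by the form $\zeta(Rf)g_0^*(g)$ and the kernel $h\otimes g_0$.

We have thus written $(Pf)(x)=\sum_na_n(f,k_n(x,\cdot))$, where $a_n(\phi_i,\cdot)=0$ for all $i\le N'$ and
$$
\sum_n(\|a_n\|\,|k_n|_1)^{1/2}\le\sqrt{\varepsilon\tau}+O(\eta^{1/2})<\varepsilon'/\lambda
$$
for small $\eta$. Lemma \ref{merge} gives (\ref{sys1}) for the enlarged system, and its mirror image gives (\ref{sys2}).

In the symmetric case take $u_j=v_j$, $g_j=f_j$, $U_2=U_1$, $V_2=V_1$ and $\psi_i^*=\phi_i^*$. Then $\phi_j=\psi_j$, and $\tilde b$, $(\gamma_{ij})$ and $b'$ are symmetric. For (\ref{sys2}) we use the transpose of the representation (\ref{sys1}).
\end{proof}

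\subsection{The main theorem}

\begin{theorem}\label{CB} Let $\cB_1$ and $\cB_2$ be movable RKBSs, each of which reproduces the other with an approximable kernel. Then they form a pair. Moreover, the form $b$ and the kernel $K$ can be chosen so that
\begin{equation}\label{mercer}
K(x,y)=\lim_{n\to\infty}\sum_{i\le N_n}\phi_i(x)\psi_i(y),\qquad b(\phi_i,\psi_j)=\delta_{ij},
\end{equation}
for some $\phi_i\in\cB_1$, $\psi_i\in\cB_2$ and integers $N_n$. If $\cB_1=\cB_2$, we can take $b$ symmetric and $\phi_i=\psi_i$, so that $K$ is positive semi-definite.
\end{theorem}
\begin{proof} Let $w_1,w_2$ be the two weights, taken equal if $\cB_1=\cB_2$. Replace $\cB_i$ by its isometric copy $\{w_if:f\in\cB_i\}$. This multiplies kernels by $w_1(x)w_2(y)$ and does not affect the conclusions. So we may assume that $w_1=1$ and $w_2=1$.

Lemma \ref{merge}, applied to each of the two given kernels, provides an $\varepsilon_0$-system with $N=0$ and $b=0$, for some $\varepsilon_0$. If $\cB_1=\cB_2$, we take it symmetric. By Lemma \ref{enlarge}, it can be enlarged successively to $2^{-n}$-systems $(b_n,(\phi_i,\psi_i)_{i\le N_n})$. Put $K_n:=\sum_{i\le N_n}\phi_i\otimes\psi_i$.

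By (\ref{increments}), $b_n$ converges in norm to a form $b$, and $K_n$ converges in both $\cK_1$ and $\cK_2$. Both limits equal the pointwise limit $K$. By (\ref{sys1}) and (\ref{sys2}),
$$
|f(x)-b_n(f,K_n(x,\cdot))|\le4^{-n}\|f\|,\qquad|g(y)-b_n(K_n(\cdot,y),g)|\le4^{-n}\|g\|.
$$
Letting $n\to\infty$ yields (\ref{rep1}), (\ref{rep2}) and (\ref{mercer}).
\end{proof}

Enlarging a biorthogonal system for the benefit of each side in turn is the classical way to build a Markushevich basis. The additional task here is to keep the form and both families of kernel sections bounded. A related one-sided problem, that of covering a compact set by the range of an injective operator, is studied in \cite{FJPS}.

The hypothesis on the kernels cannot be omitted.

\begin{example} Regard each of $\cB_1:=L^4([0,1])$ and $\cB_2:=L^{4/3}([0,1])\oplus\ell^{3/2}$ as a space of functions on its dual. These movable RKBSs reproduce each other but do not form a pair.
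\end{example}
\begin{proof} Here $\cB_2$ reproduces $\cB_1$ exactly when $\cB_1^*$ is a quotient of $\cB_2$, which is clearly the case. Since $\ell^{3/2}$ embeds in $L^{4/3}$, so does $\cB_2$. Hence $\cB_2^*$ is a quotient of $\cB_1$, and $\cB_1$ reproduces $\cB_2$. For a pair, $g\mapsto b(\cdot,g)$ would map $\cB_2$ onto $\cB_1^*$ by (\ref{rep1}), and would be injective by (\ref{rep2}). Then $\ell^3$ would embed in $L^4$, contrary to the Kadec--Pe{\l}czy\'nski theorem. See \cite[Chapter 6]{AK} for both facts about embeddings.
\end{proof}

\section{Pairs of classical RKBSs}

Theorem \ref{CB} reduces the existence of a pair to two one-sided questions. In this section we answer them for spaces of smooth functions and combine the answers.

\subsection{Spaces of smooth functions}

Let $1\le p\le\infty$, $1/p+1/p'=1$ and $\sigma:=s-d/p>0$. We say that a Banach space $\cB$ has {\it smoothness $(s,p)$} on $\bR^d$ if there are continuous inclusions
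$$
B^s_{p,1}(\bR^d)\subseteq\cB\subseteq B^s_{p,\infty}(\bR^d).
$$
Such a space is an RKBS of bounded continuous functions. Both choices of $A^{s,p}(\bR^d)$ are examples. The first, $H^{s,p}=(1-\Delta)^{-s/2}L^p$, is isomorphic to $L^p$. The second, $B^s_{p,p}$, is isomorphic to $\ell^p$, and for $p=\infty$ it is the H\"older--Zygmund space. Both are movable by Lemma \ref{movable}. We refer to \cite{BL,Meyer} for the facts on function spaces used below.

Take a compactly supported orthogonal wavelet system $(\omega_I)$ of regularity greater than $s$. We normalize the wavelets of level $j\ge0$ as $\omega(2^jx-n)$ and include the scaling functions in level $0$. For $z\in\bZ^d$, let the block $\Lambda_{j,z}$ consist of the indices of level $j$ with $2^{-j}n\in z+[0,1)^d$. It has at most $2^{(j+1)d}$ elements. The function $\sum_{I\in\Lambda_{j,z}}|\omega_I|$ is bounded by a constant $C$ and vanishes for $|x-z|>C$.

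Every $f\in\cB$ has a pointwise expansion $f=\sum_I\alpha_I(f)\omega_I$. The wavelet description of Besov spaces and H\"older's inequality give, for $1\le r\le\infty$,
\begin{equation}\label{wavelet}
\big\|(\alpha_I(f))_{I\in\Lambda_{j,z}}\big\|_{\ell^r}\le C2^{-j\kappa_r}\|f\|_\cB,\qquad\kappa_r:=s-d\max\{1/p,1/r\}.
\end{equation}
Also $\|\omega_I\|_\cB\le C2^{j\sigma}$ for $I$ of level $j$.

Finally, let $f$ be supported in a fixed bounded set, and let $t\ge1$. The interpolation inequality between $L^p$ and $W^{m,p}$, for an integer $m>s$, shows that
\begin{equation}\label{bump}
\|\partial^\beta f\|_\infty\le Ct^{|\beta|}\mbox{ for all }|\beta|\le m\quad\Longrightarrow\quad\|f\|_\cB\le C't^s.
\end{equation}

\subsection{One-sided kernels and cotype}

A Banach space $Z$ has {\it cotype} $r<\infty$ if $(\sum\|z_i\|^r)^{1/r}\le C\,\mathbb E\|\sum\pm z_i\|$ for all finite families in $Z$, the signs being independent and uniform. Let $r(Z)\in[2,\infty]$ be the infimum of the cotypes of an infinite-dimensional space $Z$. For an infinite-dimensional space $L^q(\mu)$ this number is $\max\{2,q\}$, and it is attained when $q<\infty$. We need two known theorems.

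\begin{lemma}\label{MP}{\rm\cite{MP}} An infinite-dimensional Banach space $Z$ contains, for every $n$, vectors $z_1,\dots,z_n$ with $\|t\|_{r(Z)}\le\|\sum t_iz_i\|\le2\|t\|_{r(Z)}$ for all $t\in\bR^n$.
\end{lemma}

\begin{lemma}\label{LP}{\rm\cite{LP}} For $2\le p\le\infty$, every bounded operator from a space $L^p(\mu)$ to a space $L^1(\nu)$ factors through a Hilbert space.
\end{lemma}

The next lemma is our obstruction. Testing cotype on translated bumps is the method of \cite{SS}. We add a category argument, which removes any boundedness assumption on the kernel, and a weak compactness argument for the critical case.

\begin{lemma}\label{obstruction} Let $\cB$ have smoothness $(s,p)$ on $\bR^d$, let $Z$ have cotype $r<\infty$, and let $T:\cB\to Z$ be bounded. Suppose that for each $x$ in some closed cube there is $C_x$ with $|f(x)|\le C_x\|Tf\|$ for all $f\in\cB$. Then $s\ge d/r$. If $Z$ is reflexive, then $s>d/r$.
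\end{lemma}
\begin{proof} The set of points at which one may take $C_x=n$ is closed. By Baire's theorem, one of these sets contains a cube $Q$. Fix $\theta\in C_c^\infty(\bR^d)$ with $\theta(0)=1$. Put $\theta_{j,h}:=\theta(2^j(\cdot-h))$, and define continuous maps $F_j:Q\to Z$ by $F_j(h):=T\theta_{j,h}$. Since $\theta_{j,h}(h)=1$, every convex combination $F$ of the $F_j$ satisfies
\begin{equation}\label{lower}
\|F(h)\|\ge1/n,\qquad h\in Q.
\end{equation}

Let $\Gamma:=Q\cap(v+2^{-j}\bZ^d)$, where $v\in\bR^d$. By (\ref{bump}), $\|\sum_{h\in\Gamma}\pm\theta_{j,h}\|_\cB\le C2^{js}$ for all signs. Thus $\sum_{h\in\Gamma}\|F_j(h)\|^r\le C2^{jsr}$. Integration over $v\in[0,2^{-j})^d$ gives
$$
\int_Q\|F_j(h)\|^r\,dh\le C2^{j(sr-d)}.
$$
Together with (\ref{lower}), this proves $s\ge d/r$.

Suppose that $s=d/r$ and that $Z$ is reflexive. Then $(F_j)$ is bounded in $L^r(Q;Z)$, whose dual is $L^{r'}(Q;Z^*)$. For smooth $\chi$ with support inside $Q$,
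$$
\Big\|\int_Q\chi(h)F_j(h)\,dh\Big\|=\|T(\chi*\theta_{j,0})\|\le C\|\theta_{j,0}\|_{L^1}\|\chi\|_{B^s_{p,1}}\to0.
$$
The functions $\chi z^*$ with $z^*\in Z^*$ span a dense subspace of the dual, so $F_j\to0$ weakly. By Mazur's theorem, some convex combinations of the $F_j$ tend to zero in norm. This contradicts (\ref{lower}).
\end{proof}

\begin{theorem}\label{onesided} Let $\cB_1$ have smoothness $(s,p)$ on $\bR^d$, let $\cB_2$ be any infinite-dimensional RKBS, and put $r:=r(\cB_2^*)$.
\begin{description}
\item[(i)] If $s>d/r$, then $\cB_2$ reproduces $\cB_1$ with an approximable kernel.
\item[(ii)] If $s<d/r$, then $\cB_2$ does not reproduce $\cB_1$. The same holds for $s=d/r$ if $\cB_2^*$ is reflexive and has cotype $r$.
\end{description}
\end{theorem}
\begin{proof} Part (ii) follows from Lemma \ref{obstruction} with $Z=\cB_2^*$ and $Tf:=b(f,\cdot)$.

For (i), we construct $\xi_I\in\cB_2^*$ and $g_I\in\cB_2$ with $\xi_I(g_{I'})=\delta_{II'}$ and $\|g_I\|\le4$, such that for each block $\Lambda$
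\begin{equation}\label{blocks}
\|t\|_r\le\Big\|\sum_{I\in\Lambda}t_I\xi_I\Big\|\le2\|t\|_r.
\end{equation}
Enumerate the blocks, and suppose that those preceding $\Lambda$ have been treated. Let $F$ be the span of the functionals chosen so far. Take a finite-dimensional $G\subseteq\cB_2$ that contains the vectors chosen so far and satisfies $\|\zeta\|\le2\|\zeta|_G\|$ for $\zeta\in F$. The annihilator $G^\perp$ has finite codimension, so $r(G^\perp)=r$. Lemma \ref{MP} gives $\xi_I\in G^\perp$, $I\in\Lambda$, with (\ref{blocks}).

For $\xi=\sum_{I\in\Lambda}t_I\xi_I$ and $\zeta\in F$ we have $\|\zeta\|\le2\|\xi+\zeta\|$. Therefore $|t_I|\le\|\xi\|\le3\|\xi+\zeta\|$. By Helly's lemma, the functional $\xi+\zeta\mapsto t_I$ is evaluation at some $g_I\in\cB_2$ with $\|g_I\|\le4$. This completes the induction.

By assumption $\kappa_r>0$. For $I\in\Lambda_{j,z}$ put $m_I:=2^{j\kappa_r/2}e^{-|z|}$, and define, summing block by block,
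$$
b(f,g):=\sum_Im_I\alpha_I(f)\xi_I(g),\qquad K(x,\cdot):=\sum_Im_I^{-1}\omega_I(x)g_I.
$$
By (\ref{wavelet}) and (\ref{blocks}), the block $\Lambda_{j,z}$ contributes at most $C2^{-j\kappa_r/2}e^{-|z|}$ to $\|b\|$. The same bound holds for its contribution to $\sup_xe^{-2|x|}\|K(x,\cdot)\|$. These bounds are summable, so $b$ is continuous and $K$ is approximable. Finally, $b(f,K(x,\cdot))=\sum_I\alpha_I(f)\omega_I(x)=f(x)$.
\end{proof}

\subsection{Sobolev and H\"older pairs}

Theorems \ref{CB} and \ref{onesided} decide whether any two movable spaces of given smoothness are adjoint, except possibly at the critical exponents. For the classical spaces we can settle these as well.

\begin{theorem}\label{classification} For $i=1,2$, let $\cB_i=A^{s_i,p_i}(\bR^{d_i})$ with $1\le p_i\le\infty$ and $s_i>d_i/p_i$. Then $\cB_1$ and $\cB_2$ form a pair if and only if (\ref{main}) holds.
\end{theorem}
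\begin{proof} The dual $\cB_2^*$ is isomorphic to a space $L^{p_2'}(\mu)$, also when $p_2=\infty$. Hence $1/r(\cB_2^*)=\min\{1/2,1-1/p_2\}$, and likewise for $\cB_1^*$. If (\ref{main}) holds, Theorem \ref{onesided} provides approximable kernels in both directions, and Theorem \ref{CB} applies.

Conversely, suppose that the spaces form a pair. By symmetry it is enough to prove the first inequality in (\ref{main}). It is trivial for $p_2=1$, and it follows from Theorem \ref{onesided}(ii) for $1<p_2<\infty$. Let $p_2=\infty$ and suppose that $s_1\le d_1/2$. Then $p_1>2$. By Lemma \ref{LP}, the operator $f\mapsto b(f,\cdot)$ is a product $ST$ of bounded operators, where $T$ maps $\cB_1$ into a Hilbert space. Thus $|f(x)|\le\|S\|\,\|K(x,\cdot)\|\,\|Tf\|$. Lemma \ref{obstruction} with $r=2$ gives $s_1>d_1/2$, a contradiction.
\end{proof}

We compare this with \cite{Heeringa}. When $1/p_1+1/p_2\ge1$, condition (\ref{main}) holds automatically, in agreement with the result for Mat\'ern kernels. When $d_1=d_2$, $1/p_1+1/p_2<1$ and $p_1,p_2<\infty$, no translation invariant kernel can serve. To see this, take $n$ widely separated points $x_i$, and put $f:=\sum\theta(\cdot-x_i)$ and $g:=\sum K(x_i,\cdot)$. Then $n=b(f,g)\le Cn^{1/p_1+1/p_2}$, which fails for large $n$.

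Theorem \ref{classification} also holds for the spaces $B^s_{p,p}([0,1]^d)$. They have bounded extension operators, so they are isomorphic to complemented subspaces of $\ell^p$, and hence to $\ell^p$ \cite{AK}. One composes the form in Theorem \ref{onesided}(i) with the extension, and the operator in Lemma \ref{obstruction} with the restriction. For example, if $0<\alpha,\beta<1$, the H\"older spaces $C^\alpha([0,1])$ and $C^\beta([0,1])$ are adjoint exactly when $\alpha>1/2$ and $\beta>1/2$.

\subsection{The space $C([0,1])$}

The adjoint spaces of $C([0,1])$ constructed in \cite{LZZ} are copies of the nonseparable space $\ell^1([0,1])$. Such a copy is unavoidable.

\begin{proposition} An RKBS $\cB$ reproduces $C([0,1])$ if and only if it has a complemented subspace isomorphic to $\ell^1([0,1])$.
\end{proposition}
\begin{proof} Suppose that (\ref{rep1}) holds. By K\"onig's theorem, one of the sets $\Gamma:=\{x:\|K(x,\cdot)\|\le n\}$ has the cardinality of the continuum. Map $\ell^1(\Gamma)$ into $\cB$ by sending the unit vector at $x$ to $K(x,\cdot)$. Map $\cB$ into $\ell^1(\Gamma)$ by sending $g$ to the masses of the measure $b(\cdot,g)$ at the points of $\Gamma$. Both maps are bounded, and their composition is the identity of $\ell^1(\Gamma)$.

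Conversely, let $\Pi:\cB\to\ell^1([0,1])$ be a bounded surjection. Put $b(f,g):=\sum_x(\Pi g)_xf(x)$, and let $K(x,\cdot)$ be a preimage of the unit vector at $x$.
\end{proof}

So $C([0,1])$ is reproduced neither by a separable space nor by a space whose dual has finite cotype. In particular, it is not adjoint to itself or to any $A^{s,p}(\bR^d)$. For Hilbert spaces $\cB$ we recover the result of \cite{Steinwart} on the interval.

\section{Self-adjoint RKBSs}

In an RKHS, both the kernel and the bilinear form are positive definite. We now show that for a Banach space paired with itself, these two requirements lead to different thresholds. Throughout, $\cB=A^{s,p}(\bR^d)$ with $s>d/p$.

\subsection{Positive definite kernels}

\begin{theorem}\label{self} The space $\cB$ is its own adjoint if and only if $s>d/2$. In that case the form can be chosen symmetric, and the kernel continuous and strictly positive definite.
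\end{theorem}
\begin{proof} Since $s>d/p$, condition (\ref{main}) reduces to $s>d/2$. Under this condition, Theorems \ref{onesided} and \ref{CB} give a symmetric form and a positive semi-definite kernel $K$. The weight is $e^{-2|x|}$, so (\ref{mercer}) converges locally uniformly and $K$ is continuous.

Suppose that $\sum_{i,j}c_ic_jK(x_i,x_j)=0$ for distinct points $x_i$. Positivity gives $\sum_ic_iK(x_i,\cdot)=0$. By (\ref{rep1}), $\sum_ic_if(x_i)=0$ for all $f\in\cB$, so every $c_i$ vanishes.
\end{proof}

\subsection{Inner products}

\begin{theorem}\label{inner} The space $\cB$ is its own adjoint with respect to some continuous inner product if and only if $s>d/p'$.
\end{theorem}
\begin{proof} Let $s>d/p'$. Then $\sigma<2\kappa_2$, and we choose $\tau$ strictly between these numbers. With $m_I:=2^{j\tau}e^{-|z|}$ for $I\in\Lambda_{j,z}$, put
$$
b(f,g):=\sum_Im_I\alpha_I(f)\alpha_I(g),\qquad K(x,y):=\sum_Im_I^{-1}\omega_I(x)\omega_I(y).
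$$
By (\ref{wavelet}), $b$ is a continuous inner product. Since $\|\omega_I\|_\cB\le C2^{j\sigma}$, the series for $K(x,\cdot)$ converges absolutely in $\cB$. The wavelet expansion gives (\ref{rep1}), and symmetry gives (\ref{rep2}).

For the converse we may assume $p>2$, since otherwise $s>d/p\ge d/p'$. Let $b$ be a continuous inner product with kernel $K$. Then $K(x,y)=b(K(x,\cdot),K(y,\cdot))$ is symmetric, hence separately continuous and Borel measurable.

We first average $K$ to obtain a single function in $\cB$. Norm $\cB$ as the dual of $H^{-s,p'}$ or $B^{-s}_{p',p'}$, in which the Schwartz functions are dense. A bounded sequence in $\cB$ that converges pointwise then converges weak$^*$. It follows that $x\mapsto\|K(x,\cdot)\|_\cB$ is lower semicontinuous. By Baire's theorem it is bounded on a cube $Q$.

Fix a nonzero real $\chi\in C_c^\infty(\bR^d)$ supported in $Q$. Multiplication by $\chi$ is bounded on $\cB$. For $H^{s,\infty}$ this holds because $(1-\Delta)^{s/2}\chi(1-\Delta)^{-s/2}-\chi$ is a pseudodifferential operator of order $-1$. Translations are uniformly bounded on $\cB$ as well. By duality, the compactly supported function
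$$
h(z):=\int\chi(x)\chi(x+z)K(x,x+z)\,dx
$$
therefore defines an element of $\cB$.

Let $\cH$ be the complexified completion of $(\cB,b)$. Put $e_\xi(x):=\chi(x)e^{i\xi\cdot x}$ and $k_\xi:=\int e_\xi(x)K(x,\cdot)\,dx$, the integral being taken weakly in $\cH$. With $\hat h(\xi):=\int h(z)e^{-i\xi\cdot z}dz$, the reproducing property gives
$$
\|k_\xi\|_\cH^2=\hat h(\xi),\qquad(e_\xi,k_\xi)_\cH=\|\chi\|_{L^2}^2.
$$
By the Cauchy--Schwarz inequality and (\ref{bump}),
\begin{equation}\label{fourier}
\hat h(\xi)\ge\|\chi\|_{L^2}^4\,\|e_\xi\|_\cH^{-2}\ge c(1+|\xi|)^{-2s}.
\end{equation}

Let $\Delta_j$ be Littlewood--Paley operators with nonnegative multipliers. By (\ref{fourier}), $\Delta_jh(0)\ge c2^{j(d-2s)}$. On the other hand, $\|\Delta_jh\|_\infty=O(2^{-j\sigma})$ since $h\in\cB$. If $p<\infty$, this improves to $o(2^{-j\sigma})$, because the Schwartz functions are dense in $\cB$. Hence $s\ge d/p'$, with strict inequality for $p<\infty$.

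It remains to exclude $p=\infty$, $s=d$. If $\cB=H^{d,\infty}$, then $(1+|\xi|^2)^{d/2}\hat h(\xi)$ is nonnegative and is the Fourier transform of a bounded function. Testing against Gaussians shows that it is integrable. This contradicts (\ref{fourier}).

If $\cB=B^d_{\infty,\infty}$, take any sequence with $|\xi_{n+1}|\ge2|\xi_n|\ge2$. The finite lacunary sums $\sum_n\pm|\xi_n|^{-d}e_{\xi_n}$ are uniformly bounded in the complexification of $\cB$. Averaging their squared $\cH$-norms over the signs gives $\sum_n|\xi_n|^{-2d}\|e_{\xi_n}\|_\cH^2<\infty$. As the sequence was arbitrary, $\|e_\xi\|_\cH=o(|\xi|^d)$ as $|\xi|\to\infty$. The first inequality in (\ref{fourier}) now gives $2^{jd}\Delta_jh(0)\to\infty$, which contradicts $h\in\cB$.
\end{proof}

The critical case depends on the space and not only on its smoothness. The bounded Lipschitz functions on $\bR$ have smoothness $(1,\infty)$. They are their own adjoint for the inner product $f(0)g(0)+\int f'(t)g'(t)e^{-|t|}dt$, with kernel $e^{\min\{|x|,|y|\}}$ for $xy>0$ and $1$ otherwise.

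Theorems \ref{self} and \ref{inner} differ in the range $d/2<s\le d(1-1/p)$, which contains the H\"older spaces $C^\alpha(\bR)$ with $1/2<\alpha<1$. In this range $\cB$ is its own adjoint with a strictly positive definite kernel $K$, and the form agrees with the inner product of the RKHS of $K$ on the span of the kernel sections. Nevertheless, $\cB$ is not contained in that RKHS for any such $K$, since the inner product would then restrict to a continuous reproducing form on $\cB$.

\end{document}
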